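# Hidden Volatility and the Limits of Identification for AR Models with Non-zero Median GARCH-type Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** She, Dai and Ling (2025) proposed to identify the intercept of an AR model, and the probability $\tau_0$ that its noise is negative, from heteroscedasticity alone. This paper determines how far that principle holds when the volatility is an unspecified, stationary and non-degenerate function of past innovations. Under their regularity conditions on the model, a prescribed decay rate for the physical dependence of the volatility guarantees identification if and only if the rate is zero after finitely many lags. For every positive rate, a Gaussian AR process has an exact GARCH-type representation with any given $\tau_0\in(0,1)$. We also construct series with Cauchy tails and observable volatility clustering that admit an arbitrarily fine grid of values of $\tau_0$. Conversely, a volatility of finite memory identifies the parameters whether or not it is invertible, and model-dependent weights then satisfy the identification condition of the two-step estimator. Even for volatilities with one lag, no estimator of $\tau_0$ is uniformly consistent.

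*MSC:* 62M10, 62C20, 60G10.

*Keywords:* GARCH, identification, invertibility, physical dependence, quantile.

## 1. Introduction

Robust inference for financial time series often specifies the conditional location and leaves the volatility free. The standard setting is

$$y_t=\mu_0+\sum_{j=1}^p\phi_{j0}y_{t-j}+\varepsilon_t,\qquad \varepsilon_t=\eta_t\sigma_t,\qquad \sigma_t=\sigma(\eta_{t-1},\eta_{t-2},\ldots),\tag{1.1}$$

where the innovations $\eta_t$ are i.i.d. and $\sigma(\cdot)$ is an unknown positive function. Zhu and Ling (2015) estimated $\theta_0=(\mu_0,\phi_{10},\ldots,\phi_{p0})^\top$ when $\eta_t$ has median zero. She, Dai and Ling (2025), hereafter SDL, allowed $\tau_0=P(\eta_t\le0)$ to be unknown. They showed that, for non-degenerate $\sigma_t$, the only conditional quantile of $y_t$ that is linear in the lags is the one at level $\tau_0$. On this basis they presented $(\tau_0,\theta_0)$ as identifiable without further conditions. A related argument for regression with observed covariates appears in D'Haen, Van Keilegom and Verhasselt (2024).

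The quantiles in SDL's argument are conditional on past *innovations*, whereas an estimator sees only past *observations*. SDL's limit theorems bridge this gap by a condition on the second-step weights, which they justify for models whose innovations can be approximated from the noises. Standard GARCH models are invertible, but invertibility is a real restriction in (1.1); see Straumann and Mikosch (2006) and Sorokin (2011). It is therefore natural to ask whether some estimator can dispense with the extra condition, perhaps under a stronger bound on the memory of $\sigma_t$.

This paper answers that question under SDL's regularity conditions, in the stationary case. There are three contributions.

- *A sharp threshold for identification.* No positive decay rate for the dependence of $\sigma_t$ on remote innovations ensures identification, however fast it is. Finite memory does ensure it; see Theorem 3.1. In particular, one Gaussian AR process belongs to model (1.1) with every $\tau_0\in(0,1)$; see Theorem 3.2.

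- *Failure under observable heteroscedasticity.* Excluding i.i.d. noises does not repair the problem. For every $J\ge2$, Theorem 3.3 gives a series with Cauchy tails that has representations with $\tau_0=(j-1/2)/J$, $j=1,\ldots,J$. In each of them, successive log absolute noises are positively correlated.

- *Estimation without invertibility, and its limit.* For every finite-memory volatility there are weights that satisfy SDL's condition; see Theorem 5.1. The resulting consistency cannot be made uniform by any estimator, even for one-lag volatilities whose variance is bounded away from zero; see Theorem 6.1.

The closest earlier constructions come from other areas. All-pass models are non-invertible linear filters whose output is uncorrelated, and independent in the Gaussian case (Breidt, Davis and Trindade, 2001). Rásonyi, Schachermayer and Warnung (2009) hide a Brownian drift by a predictable sign, and use predictable signs to turn biased coins into fair ones. The posterior matching scheme of Shayevitz and Feder (2011) makes the outputs of a feedback channel i.i.d., and the smooth recursion in Theorem 4.2 is an instance of it. To our knowledge, the construction with arbitrarily short memory, its finite-memory converse and the identification results are new.

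Section 2 states the assumptions and Section 3 gives the identification results. Section 4 constructs the hidden volatilities, Section 5 treats finite memory, and Section 6 gives lower bounds for estimation. All proofs are in the Appendix.

Throughout, $\|X\|_\alpha=(E|X|^\alpha)^{1/\alpha}$, $\langle x\rangle$ is the fractional part of $x$, and $\Lambda$ is Lebesgue measure on $[0,1)$. A law and its distribution function share a symbol. For a signed measure $\mu$, $|\mu|$ is its variation measure, and inequalities between measures hold setwise.

## 2. Models and Assumptions

Fix $p\ge1$ and $\alpha_0\in(0,1]$, and let $\{y_t\}$ be the stationary solution of (1.1). Write $Z_{t-1}=(1,y_{t-1},\ldots,y_{t-p})^\top$. Let $\mathcal F_t$ and $\mathcal Y_t$ be the $\sigma$-fields generated by $\{\eta_s:s\le t\}$ and $\{y_s:s\le t\}$. Let $\sigma_t^{*(t-m)}$ be $\sigma_t$ with $\eta_{t-m}$ replaced by an independent copy. The physical dependence coefficients of Wu (2005) are

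$$\varrho_m=\|\sigma_t-\sigma_t^{*(t-m)}\|_{\alpha_0}.$$

**Assumption 2.1.** The polynomial $1-\sum_{j=1}^p\phi_{j0}z^j$ has no zero in $|z|\le1$.

**Assumption 2.2.** $\|\sigma_t\|_{\alpha_0}+\|\eta_t\|_{\alpha_0}<\infty$.

**Assumption 2.3.** $\sigma_t$ is non-degenerate and bounded below by a positive constant.

**Assumption 2.4.** The law $F$ of $\eta_t$ has a positive bounded density $f$, whose derivative is bounded and Lipschitz.

**Assumption 2.5.** $\varrho_m=O(\kappa^m)$ for some $\kappa\in(0,1)$.

These are the stationary versions of SDL's Assumptions 2.1–2.5 and 5.1. Their smoothness condition in time is void here. Their dependence bound on the initial values follows from the moving average expansion of $y_t$, whose coefficients decay geometrically.

Let $\mathcal M$ be the class of models (1.1) that satisfy Assumptions 2.1–2.5. For a non-negative sequence $d=(d_m)$, let $\mathcal M(d)$ be the subclass with $\varrho_m=O(d_m)$ as $m\to\infty$. A parameter is *identifiable* on a class if it has the same value in any two models of the class that give $\{y_t\}$ the same law.

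We recall two results of SDL. Let $\mathcal T=[\epsilon,1-\epsilon]$ contain $\tau_0$ in its interior. Call a function of finitely many lags *admissible* if its products with all monomials of degree at most four in $y_{t-1},\ldots,y_{t-p}$ are bounded and Lipschitz. Fix a positive admissible weight $w_t=w(y_{t-1},\ldots,y_{t-p})$. By their Theorem 4.1, for $\tau\in\mathcal T$ the equation

$$E\big[w_tZ_{t-1}\{\tau-F(Z_{t-1}^\top\delta/\sigma_t)\}\big]=0$$

has a unique solution $\delta_0(\tau)$. This solution is continuously differentiable, and $\delta_0(\tau_0)=0$. For a second-step weight $\tilde w$, put

$$\tilde g(\tau;\tilde w)=E\big[\tilde w(y_{t-1},\ldots,y_{t-\tilde p})\{\tau-F(Z_{t-1}^\top\delta_0(\tau)/\sigma_t)\}\big].$$

Their Assumptions 6.1–6.2 read as follows.

**Condition W.** The weights $\tilde w_1,\ldots,\tilde w_L$ are admissible, and (i) $\sum_l\tilde g^2(\tau;\tilde w_l)>0$ for all $\tau\in\mathcal T\setminus\{\tau_0\}$; (ii) $\partial\tilde g(\tau_0;\tilde w_l)/\partial\tau\ne0$ for some $l$.

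For a model in $\mathcal M$ with $\alpha_0>1/2$, their Theorems 6.1–6.2 show that Condition W makes the two-step estimators of $\tau_0$ and $\theta_0$ asymptotically normal at the rate $n^{-1/2}$.

## 3. Identification of $\tau_0$ and $\theta_0$

### 3.1. The threshold on memory

Our main result is the following dichotomy.

**Theorem 3.1.** *The slopes $\phi_{10},\ldots,\phi_{p0}$ are identifiable on $\mathcal M$. For a non-increasing and non-negative sequence $d$:*

*(i) if $d_m=0$ for some $m$, then $(\tau_0,\theta_0)$ is identifiable on $\mathcal M(d)$;*

*(ii) if $d_m>0$ for all $m$, then neither $\tau_0$ nor $\mu_0$ is identifiable on $\mathcal M(d)$.*

The failure in (ii) occurs at the most familiar processes. Consider the stationary solution of

$$y_t=\sum_{j=1}^p\phi_{j0}y_{t-j}+X_t,\tag{3.1}$$

where the slopes satisfy Assumption 2.1.

**Assumption 3.1.** The $X_t$ are i.i.d. with $E|X_t|^{\alpha_0}<\infty$. Their law $G_X$ has a positive $C^3$ density $g_X$ such that $(1+|x|)|g_X^{(l)}(x)|$ is bounded for $0\le l\le3$, and $xg_X'(x)\le0$ for large $|x|$.

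This covers the normal law and the Student laws with more than $\alpha_0$ degrees of freedom.

**Theorem 3.2.** *Suppose that (3.1) and Assumption 3.1 hold, and let $\tau\in(0,1)$.*

*(i) For every positive sequence $d$, the law of $\{y_t\}$ is generated by a model in $\mathcal M(d)$ with*

$$\tau_0=\tau,\qquad\mu_0=G_X^{-1}(\tau),\qquad 1/2\le\sigma_t\le1.\tag{3.2}$$

*(ii) The same law is generated by a model in $\mathcal M$ that satisfies (3.2) and a recursion $\sigma_{t+1}=S(\sigma_t,\eta_t)$, where $S$ is continuously differentiable and strictly increasing in its first argument.*

**Remark 3.1.** Theorem 3.2 is compatible with SDL's Lemma 3.1, which concerns $\mathcal F_{t-1}$, and with their limit theorems. It shows that Condition W is a restriction on the model, and cannot always be met by choosing the weights well. Indeed, suppose that a second representation has parameters $(\tau',\theta')$ with $\tau'\in\mathcal T\setminus\{\tau_0\}$. Then $P(y_t\le Z_{t-1}^\top\theta'\mid\mathcal Y_{t-1})=\tau'$. Hence $\delta_0(\tau')=\theta'-\theta_0$, and $\tilde g(\tau';\tilde w)=0$ for every weight.

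### 3.2. Noises with observable volatility clustering

The noises in Theorem 3.2 are i.i.d., although their volatility is non-degenerate. One might hope that identification returns once the noises themselves are heteroscedastic. It does not.

**Theorem 3.3.** *Let $\alpha_0<1$, let $J\ge2$ be an integer, and let $d$ be a positive sequence. There is a stationary process $\{X_t\}$ with tail index one for which the following holds. For each $j=1,\ldots,J$, the law of (3.1) is generated by a model in $\mathcal M(d)$ with*

$$\tau_0=\frac{j-1/2}{J},\qquad \mu_0=-\cot(\pi\tau_0),\qquad \operatorname{Cov}(\log|\varepsilon_t|,\log|\varepsilon_{t+1}|)>0.$$

**Remark 3.2.** The grid cannot be replaced by a dense set of levels. All representations have the same slopes, and each makes one conditional quantile of $X_t$ given $\mathcal Y_{t-1}$ constant. A dense set of such levels would make $X_t$ independent of its past.

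## 4. Existence of Hidden Volatility

The examples are built in two stages. We first write the marginal law as a scale mixture about the desired center. We then generate the scales from past innovations in such a way that past noises do not reveal them.

### 4.1. Scale mixtures about an arbitrary center

Let $Q_\lambda$ be the law on $[1/2,1]$ with density proportional to $v^{\lambda-1}$. The next lemma combines the generalized unimodal representation of Olshen and Savage (1970) with a splitting of the beta factor that keeps the scale away from zero.

**Lemma 4.1.** *Let $\lambda>3$, let $\nu\ge1$ be an integer, and let $g_0$ be a $C^{\nu+2}$ probability density. Define $g_i=g_{i-1}-(xg_{i-1})'/\lambda$. Suppose that $g_0,\ldots,g_\nu,g_\nu',g_\nu''$ are bounded and $g_\nu>0$. Then $g_0$ is the density of a product $V_1\cdots V_\nu\,\eta$ of independent variables, where $V_i\sim Q_\lambda$ and $\eta$ satisfies Assumption 2.4.*

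### 4.2. Volatility with arbitrarily short memory

Let $I\subset(0,\infty)$ be a compact interval. Let $q$ and $r$ be functions of bounded variation that vanish outside $I$ and satisfy

$$|r|\le q,\qquad \int q=1,\qquad\int r=0.$$

Write $Q$ and $R$ for the measures with these densities. Let $G$ and $H$ have the densities

$$g(x)=\int q(v)f(x/v)\frac{dv}{v},\qquad h(x)=\int r(v)f(x/v)\frac{dv}{v}.$$

Let $B$ be a signed measure with $B(\mathbb R)=0$ and $|B|\le G/128$. Put $P_0=1$ and $P_n=0$ for $n<0$, and define

$$P_n=P_{n-1}\otimes G+P_{n-2}\otimes B\otimes H\quad(n\ge1),\qquad \Pi_n=P_n\otimes Q+P_{n-1}\otimes B\otimes R\quad(n\ge0).\tag{4.1}$$

**Theorem 4.1.** *Suppose that Assumption 2.4 holds and that $q,r,B$ are as above. For every positive sequence $d$, there is a Borel function $\sigma(\cdot)$ with values in $I$ such that:*

*(i) $(\varepsilon_1,\ldots,\varepsilon_n,\sigma_{n+1})$ has law $\Pi_n$ for every $n\ge0$;*

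*(ii) $P(\sigma_t\ne\sigma_t^{*(t-m)})\le d_m$ for every $m\ge3$.*

*In particular, $\sigma_t\sim Q$, and the noises are i.i.d. with law $G$ when $B=0$.*

**Remark 4.1.** Far digits of $\eta_t$ are nearly independent of $\varepsilon_t$, so reading $\sigma_{t+1}$ from them solves the problem approximately. The difficulty is to make the solution exact. We cancel the error on an event involving two innovations. This leaves a much smaller error, which we cancel on a much rarer event involving three innovations, and so on. Each event starts from digits far enough out that the next error is as small as we wish. Lemma 5.1 below shows that the corrections cannot stop after finitely many steps when $B=0$.

### 4.3. A smooth recursion

The function in Theorem 4.1 is irregular. At a geometric rate of memory there is also an explicit smooth example. For $1/2\le v\le1$ and $z\in\mathbb R$, put

$$S(v,z)=Q_\lambda^{-1}\left(\frac{\int_1^{2v}s^{-\lambda}f(sz)\,ds}{\int_v^{2v}s^{-\lambda}f(sz)\,ds}\right).\tag{4.2}$$

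**Theorem 4.2.** *Suppose that Assumption 2.4 holds and $\lambda>0$. Then $S$ is continuously differentiable and strictly increasing in $v$. The recursion $\sigma_{t+1}=S(\sigma_t,\eta_t)$ has a solution $\sigma_t=\sigma(\eta_{t-1},\eta_{t-2},\ldots)$ with law $Q_\lambda$ that satisfies Assumption 2.5 and makes $\{\eta_t\sigma_t\}$ i.i.d.*

**Remark 4.2.** Formula (4.2) is posterior matching for the channel $v\mapsto v\eta$, and the independence of the outputs is due to Shayevitz and Feder (2011). What must be added is that the state is a function of past innovations alone, with geometrically decaying dependence. Our proof uses a concave potential in the spirit of their length functions. We do not know whether a smooth volatility can be hidden at every positive rate.

## 5. Volatility with Finite Memory

The converse rests on a completeness property. Finitely many noises need not determine the corresponding innovations, but they carry some information about every bounded function of them.

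**Lemma 5.1.** *Suppose that Assumptions 2.2–2.4 hold, and let $\Phi$ be a bounded Borel function of $(\eta_1,\ldots,\eta_m)$. If $E[\Phi\mid\varepsilon_1,\ldots,\varepsilon_m]=0$, then $\Phi=0$ almost surely.*

**Theorem 5.1.** *Consider a model in $\mathcal M$ in which $\sigma_t$ is a function of $(\eta_{t-1},\ldots,\eta_{t-m})$ for some finite $m$.*

*(i) Every model in $\mathcal M$ with the same law of $\{y_t\}$ has the same $(\tau_0,\theta_0)$.*

*(ii) There are finitely many weights in $C_c^\infty(\mathbb R^{m+p})$, depending on the model, that satisfy Condition W. If $\alpha_0>1/2$, SDL's two-step estimators with these weights are asymptotically normal at the rate $n^{-1/2}$.*

No invertibility is assumed. The theorem applies, for example, to $\sigma_t^2=a+b(\eta_{t-1}-c)^2$ with $a,b>0$. For this model, Sorokin (2011) found parameters and innovation laws that make the usual volatility filter unstable.

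## 6. Lower Bounds for Estimation

Fix $\tau_*\in[0.001,1/2)$. Let $\mathcal M_1$ consist of the models in $\mathcal M$ that have zero slopes and $\tau_0\in\{\tau_*,1-\tau_*\}$, and whose volatility is a function of $\eta_{t-1}$ alone, with

$$1/2\le\sigma_t\le1,\qquad\operatorname{Var}(\sigma_t)\ge0.01.$$

Theorem 5.1 applies to every model in $\mathcal M_1$.

**Theorem 6.1.** *For every $n$, and all estimators $\hat\tau_n$ and $\hat\mu_n$ based on $y_1,\ldots,y_n$, the following hold.*

*(i) For every positive sequence $d$ and every $c>0$,*

$$\sup_{\mathcal M(d)}E|\hat\tau_n-\tau_0|\ge\frac12,\qquad\sup_{\mathcal M(d)}P(|\hat\mu_n-\mu_0|>c)=1.$$

*(ii) On the one-lag class,*

$$\sup_{\mathcal M_1}P\Big(|\hat\tau_n-\tau_0|\ge\frac12-\tau_*\Big)\ge\frac12 .$$

The first bound in (i) is attained by $\hat\tau_n\equiv1/2$, so the data do not reduce the minimax risk for $\tau_0$ at all. Part (ii) shows that a lower bound on $\operatorname{Var}(\sigma_t)$ does not control the strength of identification.

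## Appendix: Proofs

Quantile functions of laws on $I$ are taken with values in $I$. We prove the results of Sections 4–5 first.

### Proof of Lemma 4.1

The derivative of $u^{\lambda-1}g_{i-1}(x/u)$ with respect to $u$ is $\lambda u^{\lambda-2}g_i(x/u)$. Since $g_{i-1}$ is bounded,

$$g_{i-1}(x)=\int_0^1\lambda u^{\lambda-1}\,u^{-1}g_i(x/u)\,du .$$

Starting from $g_\nu>0$, all the $g_i$ are positive, and by Tonelli's theorem they all integrate to one. Hence $g_0$ is the density of a product $W_1\cdots W_\nu\zeta$ of independent variables, where $\zeta$ has density $g_\nu$ and $W_i$ has density $\lambda u^{\lambda-1}$ on $(0,1)$.

The variable $-\log_2W_i$ is exponential, so its integer part $\gamma_i$ and its fractional part are independent. Thus $W_i=2^{-\gamma_i}V_i$, where $V_i\sim Q_\lambda$ is independent of $\gamma_i$ and $P(\gamma_i\ge n)=2^{-\lambda n}$.

Put $\gamma=\sum_i\gamma_i$ and $\eta=2^{-\gamma}\zeta$. The density of $\eta$ is $f(z)=E[2^\gamma g_\nu(2^\gamma z)]>0$. Since $\lambda>3$, we have $E2^{3\gamma}<\infty$, so $f$, $f'$ and $f''$ are bounded. ∎

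### Proof of Theorem 4.1

We first make the digits of Remark 4.1 precise.

**Lemma A.1.** *There is a Borel map $\omega:\mathbb R\to[0,1)$ with the following property. For every integer $N\ge1$, the images $Q^{(N)}$ and $R^{(N)}$ of $Q\otimes F$ and $R\otimes F$ under $(v,z)\mapsto(vz,\langle N\omega(z)\rangle)$ satisfy*

$$|Q^{(N)}-G\otimes\Lambda|\le N^{-1}G\otimes\Lambda,\qquad|R^{(N)}-H\otimes\Lambda|\le N^{-1}G\otimes\Lambda .$$

*Proof.* Let $\rho\in\{q,r\}$. In the coordinates $(x,z)=(vz,z)$, the measure $\rho(v)f(z)\,dv\,dz$ has density $g(x)\rho_x(z)$, where

$$\rho_x(z)=\frac{f(z)\rho(x/z)}{|z|g(x)}.$$

Enumerate the numbers $\pm2^j$, $j\in\mathbb Z$, as $c_1,c_2,\ldots$, and put $I_i=\{c_i(1+u):0\le u<1\}$. The function $\rho_x$ vanishes on $I_i$ unless $x$ lies in a compact set depending on $i$. On that set $g$ is bounded away from zero. Also, $f(z)/|z|$ is $C^1$ on the closure of $I_i$, and $z\mapsto x/z$ is monotone there. So the variation of $\rho_x$ on $I_i$ is at most a constant $C_i$ that does not depend on $x$ or $\rho$.

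Choose positive integers $n_i\ge2^i|c_i|C_i$. Define $\omega(c_i(1+u))=\langle n_iu\rangle$ and $\omega(0)=0$. For $x\ne0$, the image of $\rho_x(z)\,dz$ under $\langle N\omega\rangle$ has density

$$u\mapsto\sum_i\frac{|c_i|}{Nn_i}\sum_{l=0}^{Nn_i-1}\rho_x\Big(c_i\Big(1+\frac{l+u}{Nn_i}\Big)\Big).$$

Its variation on $[0,1)$ is at most $\sum_i|c_i|C_i/(Nn_i)\le1/N$. It is therefore within $1/N$ of its integral, which equals $1$ for $\rho=q$ and $h(x)/g(x)$ for $\rho=r$. ∎

**Step 1: levels.** Let $a_0=1/2$ and $a_1=1/4$. Choose reciprocals of integers $a_2,a_3,\ldots$ such that

$$\sum_{k\ge2}a_k\le\frac14,\qquad4\sum_{k\ge m-1}a_k\le d_m\quad(m\ge3).\tag{A.1}$$

Then choose integers $N_k$, $k\ge0$, such that

$$N_k\ge12\cdot8^{k+2}/a_{k+2},\qquad N_{k+1}\text{ is a multiple of }N_k/a_k,\tag{A.2}$$

and put $N_{-1}=N_0$. By the divisibility in (A.2), the sets $A_k=\{u:\langle N_ku\rangle<a_k\}$ are independent under $\Lambda$.

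Let $\ell(u)$ be the largest $k\ge0$ with $u\in A_k$, and put $\ell(u)=-1$ if there is no largest such $k$. Write $b_k=\Lambda(\ell=k)$. By (A.1) and the Borel–Cantelli lemma,

$$b_k=a_k\prod_{j>k}(1-a_j)\in[a_k/2,a_k]\quad(k\ge0),\qquad b_{-1}=b_0 .$$

The set $\{\ell=k\}$ has period $1/N_k$. Thus it equals $\{u:\langle N_ku\rangle\in A_k'\}$ for a Borel set $A_k'$ with $\Lambda(A'_k)=b_k$. Define $L(z)=\ell(\omega(z))$, and put

$$\psi(z)=Q^{-1}\Big(b_k^{-1}\Lambda\big(A_k'\cap[0,\langle N_k\omega(z)\rangle]\big)\Big)\quad\text{when }L(z)=k .$$

We let a kernel $M$ from $I$ to $\mathbb R^k\times I$ act on signed measures on $\mathbb R^j\times I$ through the last coordinate. The result is a measure on $\mathbb R^{j+k}\times I$, and $M(\mu_1\otimes\mu_2)=\mu_1\otimes M\mu_2$. Define

$$K_l(v,\cdot)=P\big(L(\eta)=l,\ (v\eta,\psi(\eta))\in\cdot\,\big),\qquad K=\sum_{l\ge-1}K_l,\qquad\Gamma_k=G^{\otimes k}\otimes Q,$$

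and the errors

$$e_l=K_lQ-b_l\,G\otimes Q,\qquad e_l'=K_lR-b_l\,H\otimes Q,\qquad e=\sum_le_l,\qquad e'=\sum_le_l'.$$

The map $u\mapsto Q^{-1}(b_l^{-1}\Lambda(A_l'\cap[0,u]))$ carries the restriction of $\Lambda$ to $A_l'$ into $b_lQ$. Lemma A.1 therefore gives

$$|e_l|,\,|e_l'|\le b_lN_l^{-1}\Gamma_1,\qquad|e|,\,|e'|\le N_0^{-1}\Gamma_1.\tag{A.3}$$

The marginals of $e$ and $e'$ on $\mathbb R$ are zero.

**Step 2: corrections.** For $k\ge1$, let $M_k=K_{-1}K_0^{k-1}$. This kernel starts from a volatility $v$, produces noises $x=(x_1,\ldots,x_k)$ along the levels $0,\ldots,0,-1$, and returns a final volatility. By (A.3), $\Gamma_1/8\le K_lQ\le\Gamma_1$ for $l\in\{-1,0\}$. Hence

$$8^{-k}\Gamma_k\le M_kQ\le\Gamma_k.\tag{A.4}$$

Given a Borel map $T_k:I\times\mathbb R^k\to I$, let $M_k'$ be $M_k$ with the final volatility replaced by $T_k(v,x)$. Put $D_k=M_k'-M_k$. The two kernels produce the same noises, so the marginal of $D_k\mu$ on the noise coordinates is zero for every $\mu$.

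*Claim.* Let $\Delta$ be a signed measure on $\mathbb R^k\times I$ with zero marginal on $\mathbb R^k$ and $|\Delta|\le b_k8^{-k}\Gamma_k$. Then $T_k$ can be chosen so that $b_kD_kQ=\Delta$. For this choice,

$$|\mu|\le c\,\Gamma_1\quad\Longrightarrow\quad|D_k\mu|\le3c\,\Gamma_{k+1}.\tag{A.5}$$

To prove the claim, let $m_1$ be the joint sub-probability law of $x$ and the *initial* volatility under $Q$ and $M_k$. It is absolutely continuous, since each noise has a density given $v$ and the earlier noises. By (A.4), the measure $m_2=M_kQ+\Delta/b_k$ satisfies $0\le m_2\le2\Gamma_k$, and it has the same $x$-marginal as $m_1$.

Let $F_1(\cdot\mid x)$ and $F_2(\cdot\mid x)$ be the conditional distribution functions of the volatility under $m_1$ and $m_2$. The first is continuous for almost every $x$. The conditional quantile transform (Rosenblatt, 1952)

$$T_k(v,x)=F_2^{-1}\big(F_1(v\mid x)\mid x\big)$$

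thus gives $M_k'Q=m_2$. Finally, $|D_k\mu|\le c\,G\otimes(M_k'Q+M_kQ)$, which proves (A.5) and the claim.

Now choose $T_1,T_2,\ldots$ successively so that $b_kD_kQ=\Delta_k$, where

$$\begin{aligned}\Delta_1&=B\otimes R-e,\\ \Delta_2&=-D_1e_1-B\otimes e',\\ \Delta_k&=-D_{k-1}e_{k-1}-B\otimes D_{k-2}e'_{k-2}\qquad(k\ge3).\end{aligned}\tag{A.6}$$

The claim applies at every stage. Each $\Delta_k$ has zero marginal on $\mathbb R^k$, and (A.2), (A.3) and (A.5) give

$$|\Delta_1|\le\Big(\frac1{128}+\frac1{N_0}\Big)\Gamma_1\le\frac{b_1}{8}\Gamma_1,\qquad|\Delta_k|\le\frac6{N_{k-2}}\Gamma_k\le b_k8^{-k}\Gamma_k\quad(k\ge2).$$

**Step 3: the volatility.** Write $L_t=L(\eta_t)$ and $\psi_t=\psi(\eta_t)$. For fixed $t$, the events

$$E_{t,k}=\{L_{t-k}=k,\ L_s=0\text{ for }t-k<s<t,\ L_t=-1\},\qquad k\ge1,$$

are disjoint. Define

$$\sigma_{t+1}=\begin{cases}T_k(\psi_{t-k},\ \psi_{t-k}\eta_{t-k+1},\ldots,\psi_{t-1}\eta_t)&\text{on }E_{t,k},\\ \psi_t&\text{outside }\bigcup_kE_{t,k}.\end{cases}\tag{A.7}$$

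On $E_{t,k}$ we have $L_s\ne-1$, and hence $\sigma_{s+1}=\psi_s$, for $t-k\le s<t$. The arguments of $T_k$ are therefore $(\sigma_{t-k+1},\varepsilon_{t-k+1},\ldots,\varepsilon_t)$.

For $m\ge3$, replacing $\eta_{t+1-m}$ can change $\sigma_{t+1}$ only if some $E_{t,k}$ with $k\ge m-1$ occurs before or after the replacement. By (A.3), $P(E_{t,k})\le2a_k$. Part (ii) follows from (A.1).

**Step 4: the law.** Take $\tilde\sigma_1\sim Q$ and $\tilde L_0$ with $P(\tilde L_0=k)=b_k$, independent of each other and of $\{\eta_t\}$. For $t\ge1$, define $\tilde\sigma_{t+1}$ by (A.7), with $(L_0,\psi_0)$ replaced by $(\tilde L_0,\tilde\sigma_1)$ and with the events $E_{t,k}$, $k>t$, discarded. Put $\tilde\varepsilon_t=\tilde\sigma_t\eta_t$, and let $\tilde\Pi_t$ be the law of $(\tilde\varepsilon_1,\ldots,\tilde\varepsilon_t,\tilde\sigma_{t+1})$. Then $\tilde\Pi_0=Q$ and

$$\tilde\Pi_t=K\tilde\Pi_{t-1}+\sum_{k=1}^{t-1}D_kK_k\tilde\Pi_{t-k-1}+b_tD_tQ.\tag{A.8}$$

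Here the first term is the law with $\psi_t$ in place of $\tilde\sigma_{t+1}$. The remaining terms are the changes made on $E_{t,1},\ldots,E_{t,t}$.

We show by induction that $\tilde\Pi_t=\Pi_t$. By (4.1), for $s\ge1$,

$$K_l\Pi_{s-1}=b_lP_s\otimes Q+P_{s-1}\otimes e_l+P_{s-2}\otimes B\otimes e_l'.$$

Under the induction hypothesis, the right side of (A.8) is therefore

$$\begin{aligned}&P_t\otimes Q+P_{t-1}\otimes e+P_{t-2}\otimes B\otimes e'+\sum_{k=1}^tP_{t-k}\otimes\Delta_k\\&\qquad+\sum_{k=1}^{t-1}\big(P_{t-k-1}\otimes D_ke_k+P_{t-k-2}\otimes B\otimes D_ke_k'\big).\end{aligned}$$

By (A.6), the factors that follow $P_{t-1}$ add up to $B\otimes R$. For $2\le k\le t$, those that follow $P_{t-k}$ add up to zero. Thus $\tilde\Pi_t=\Pi_t$.

The measure $P_n$ is the sum of all tensor products of total length $n$ formed from the blocks $G$ and $B\otimes H$. Since $G(\mathbb R)=1$ and $B(\mathbb R)=0$, integrating out the first coordinate of $\Pi_{n+1}$ gives $\Pi_n$. Hence $(\tilde\varepsilon_{s+1},\ldots,\tilde\varepsilon_{s+n},\tilde\sigma_{s+n+1})$ has law $\Pi_n$ for every $s\ge0$.

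Finally, $\tilde\sigma_{t+1}=\sigma_{t+1}$ unless $L_1=\cdots=L_{t-1}=0$. The probability of this event tends to zero. Letting $s\to\infty$ and using the stationarity of (A.7) proves (i). ∎

### Proof of Theorem 4.2

Write $Q=Q_\lambda$, with density $q$. Let $V\sim Q$ be independent of $\eta$, and let $g$ be the density of $V\eta$. The conditional distribution function of $V$ given $V\eta=x$ is

$$C(v\mid x)=\frac1{g(x)}\int_{1/2}^vq(v')f(x/v')\frac{dv'}{v'}.\tag{A.9}$$

The substitution $s=v/v'$ shows that the ratio in (4.2) equals $C(v\mid vz)$. Its numerator increases strictly in $v$. The denominator minus the numerator is the integral over $[v,1]$, which decreases strictly. So

$$\Psi_z(u)=Q\big(S(Q^{-1}(u),z)\big)$$

is an increasing homeomorphism of $[0,1]$. The smoothness of $S$ is clear from (4.2).

The variable $C(V\mid V\eta)$ is uniform and independent of $V\eta$. Kolmogorov's extension theorem thus gives a stationary sequence $(U_t,\eta_t)_{t\in\mathbb Z}$ in which $U_t$ is uniform, $U_{t+1}=\Psi_{\eta_t}(U_t)$, and $\eta_t$ is independent of $(U_s,\eta_{s-1})_{s\le t}$. Put $\sigma_t=Q^{-1}(U_t)$. Induction on $t$ shows that $\varepsilon_s,\ldots,\varepsilon_t,U_{t+1}$ are independent. Hence the noises are i.i.d.

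It remains to control the dependence of $U_t$ on the innovations. Let $\chi(u)=\{u(1-u)\}^{1/2}$ and $\kappa(u)=E\chi(\Psi_\eta^{-1}(u))/\chi(u)$. We claim that

$$\kappa:=\sup_{0<u<1}\kappa(u)<1.\tag{A.10}$$

Invariance of the uniform law gives $E\Psi_\eta^{-1}(u)=u$. By strict concavity, $\kappa(u)<1$ unless $\Psi_z(u)=u$ for almost every $z$. In that case the event $\{V\le Q^{-1}(u)\}$ would be independent of $V\eta$. This is impossible, because $E\min(|v\eta|,1)$ increases strictly in $v$.

The function $\kappa(u)$ is continuous, so only the endpoints remain. By (A.9), $\Psi_z(u)/u\to2f(z)/g(z/2)$ as $u\to0$. The variables $\{\Psi_\eta^{-1}(u)/u\}^{1/2}$ have second moment one, so they are uniformly integrable. Therefore

$$\limsup_{u\to0}\kappa(u)\le\int\{f(z)g(z/2)/2\}^{1/2}dz<1.$$

The last inequality holds because $\eta$ and $2V\eta$ have different laws. Likewise, $\{1-\Psi_z(u)\}/(1-u)\to f(z)/g(z)$ as $u\to1$, which gives $\limsup_{u\to1}\kappa(u)\le\int(fg)^{1/2}<1$. This proves (A.10).

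Let $\Psi^{(n)}=\Psi_{\eta_n}\circ\cdots\circ\Psi_{\eta_1}$. Iterating (A.10) gives $E\chi((\Psi^{(n)})^{-1}(u))\le\kappa^n$. For independent uniform variables $U,U'$ that are independent of the innovations,

$$E|\Psi^{(n)}(U)-\Psi^{(n)}(U')|=2\int_0^1E\chi^2\big((\Psi^{(n)})^{-1}(u)\big)\,du\le\kappa^n,$$

since $2\chi^2\le\chi$. Jensen's inequality now yields

$$E\big|U_t-E[U_t\mid\eta_{t-1},\ldots,\eta_{t-n}]\big|\le\kappa^n .$$

Hence $U_t$ is almost surely a function of past innovations, and $E|U_t-U_t^{*(t-m)}|\le2\kappa^{m-1}$. Since $Q^{-1}$ is Lipschitz, Assumption 2.5 follows. ∎

### Proof of Lemma 5.1

Put $\xi_t=\log|\eta_t|$. Then $Ee^{u\xi_t}<\infty$ for $|u|<\alpha_0$, and $\log\sigma_t$ has moments of all orders.

For $\varphi\in L^2(F)$ and a sign $s\in\{-1,1\}$, the function $u\mapsto E[\varphi(\eta_t)\mathbf 1(s\eta_t>0)e^{u\xi_t}]$ is analytic in the strip $|\operatorname{Re}u|<\alpha_0/2$. By uniqueness of Fourier transforms,

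$$E[\varphi(\eta_t)\mathbf 1(s\eta_t>0)\xi_t^k]=0\ \text{ for both signs and all }k\ge0\quad\Longrightarrow\quad\varphi=0.\tag{A.11}$$

Suppose that $\Phi_m:=\Phi$ is not almost surely zero. We construct $\Phi_{m-1},\ldots,\Phi_0$ recursively. Assume that $\Phi_j$ is a non-zero function of $(\eta_1,\ldots,\eta_j)$ with moments of all orders, and put

$$A_{k,s}=E[\Phi_j\mathbf 1(s\eta_j>0)\xi_j^k\mid\mathcal F_{j-1}].$$

These are functions of $(\eta_1,\ldots,\eta_{j-1})$ with moments of all orders. By (A.11) and Fubini's theorem, they are not all almost surely zero. Choose a sign $s_j$ for which some $A_{k,s_j}$ is non-zero, and let $k_j$ be the smallest such $k$. Define

$$\Phi_{j-1}=A_{k_j,s_j},\qquad W_j=\mathbf 1(s_j\varepsilon_j>0)(\log|\varepsilon_j|)^{k_j}.$$

We have $\log|\varepsilon_j|=\xi_j+\log\sigma_j$, and $\varepsilon_j$ has the sign of $\eta_j$. The minimality of $k_j$ gives

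$$E[\Phi_jW_j\mid\mathcal F_{j-1}]=\sum_{k=0}^{k_j}\binom{k_j}{k}(\log\sigma_j)^{k_j-k}A_{k,s_j}=\Phi_{j-1}.$$

Successive conditioning yields $E[\Phi W_m\cdots W_1]=\Phi_0$, which is a non-zero constant. Since $W_1\cdots W_m$ is an integrable function of $(\varepsilon_1,\ldots,\varepsilon_m)$, this contradicts the hypothesis. ∎

### Proof of Theorem 5.1

We start with the sign argument of SDL's Lemma 3.1, which holds for every model in $\mathcal M$. Suppose that $\delta\in\mathbb R^{p+1}$ has a non-zero slope component, and let $j$ be the smallest lag with a non-zero coefficient. Given $\mathcal F_{t-j-1}$, the variable $Z_{t-1}^\top\delta$ is a non-constant affine function of $\eta_{t-j}$. It therefore takes both signs with positive probability.

Let $\mathcal G$ be generated by $y_{t-1},\ldots,y_{t-m-p}$. The variable $E[F(Z_{t-1}^\top\delta/\sigma_t)\mid\mathcal G]-\tau_0$ has the sign of $Z_{t-1}^\top\delta$. Hence

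$$E[F(Z_{t-1}^\top\delta/\sigma_t)\mid\mathcal G]=\tau\ \text{ a.s.}\quad\Longrightarrow\quad\delta=(c,0,\ldots,0)^\top\text{ for some }c.\tag{A.12}$$

Now use finite memory. The noises $\varepsilon_{t-1},\ldots,\varepsilon_{t-m}$ are $\mathcal G$-measurable. Under the hypothesis of (A.12), Lemma 5.1 gives $F(c/\sigma_t)=\tau$ almost surely. Since $F$ is strictly increasing and $\sigma_t$ is non-degenerate, $c=0$. Thus

$$E[F(Z_{t-1}^\top\delta/\sigma_t)\mid\mathcal G]=\tau\ \text{ a.s.}\quad\Longrightarrow\quad\delta=0\text{ and }\tau=\tau_0.\tag{A.13}$$

(i) If a model with parameters $(\tau,\theta)$ generates the same law, then $P(y_t\le Z_{t-1}^\top\theta\mid\mathcal G)=\tau$. This is the hypothesis of (A.13) with $\delta=\theta-\theta_0$.

(ii) Every $\tilde w\in C_c^\infty(\mathbb R^{m+p})$ is admissible. The function $\tilde g(\cdot;\tilde w)$ is $C^1$ and vanishes at $\tau_0$, with

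$$\frac{\partial\tilde g(\tau_0;\tilde w)}{\partial\tau}=E\Big[\tilde w\,\big\{1-f(0)Z_{t-1}^\top\delta_0'(\tau_0)E[\sigma_t^{-1}\mid\mathcal G]\big\}\Big].$$

Suppose that the expression in braces vanishes almost surely. Then $Z_{t-1}^\top\delta_0'(\tau_0)$ is positive, and hence constant. So $E[\sigma_t^{-1}\mid\mathcal G]$ is constant, and Lemma 5.1 makes $\sigma_t$ degenerate, a contradiction.

Some $\tilde w_1\in C_c^\infty$ therefore satisfies Condition W(ii). It also satisfies $\tilde g(\tau;\tilde w_1)\ne0$ on a punctured neighborhood of $\tau_0$.

For each $\tau\ne\tau_0$, (A.13) provides a weight $\tilde w\in C_c^\infty$ with $\tilde g(\tau;\tilde w)\ne0$, and this persists near $\tau$. As in SDL's Section 6.2, the compactness of $\mathcal T$ leaves finitely many weights that satisfy Condition W(i). The final assertion follows from their Theorems 6.1–6.2. ∎

### Proof of Theorem 3.2

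Put $\mu=G_X^{-1}(\tau)$ and $g_0(x)=g_X(\mu+x)$. By Assumption 3.1, $xg_0'(x)/g_0(x)$ is bounded above. For large $\lambda$, the function

$$g_1=\lambda^{-1}\{(\lambda-1)g_0-xg_0'\}\tag{A.14}$$

is therefore positive. It is also bounded, together with its first two derivatives. Lemma 4.1 with $\nu=1$ shows that $X_t-\mu$ has the law of $V\eta$, where $V\sim Q_\lambda$. It follows that $P(\eta\le0)=\tau$ and $E|\eta|^{\alpha_0}<\infty$.

For (i), apply Theorem 4.1 with $Q=Q_\lambda$, $r=0$, $B=0$ and the sequence $\min(d_m,2^{-m})$. Since $0<\sigma_t\le1$, we have $\varrho_m\le P(\sigma_t\ne\sigma_t^{*(t-m)})$. For (ii), apply Theorem 4.2. In both cases Assumptions 2.1–2.5 hold, and $\{\mu+\eta_t\sigma_t\}$ has the law of $\{X_t\}$. ∎

### Proof of Theorem 3.1

The implication (A.12) does not use finite memory. Applied as in the proof of Theorem 5.1(i), it identifies the slopes on $\mathcal M$. Part (ii) follows from Theorem 3.2(i) with normal errors.

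In case (i), every model in $\mathcal M(d)$ has $\varrho_m=0$ for all large $m$. The $m$th increment of the bounded martingale $E[\sigma_t^{-1}\mid\eta_{t-1},\ldots,\eta_{t-m}]$ equals

$$E\big[\sigma_t^{-1}-(\sigma_t^{*(t-m)})^{-1}\mid\eta_{t-1},\ldots,\eta_{t-m}\big].$$

It vanishes for all large $m$, and the martingale converges to $\sigma_t^{-1}$. Hence $\sigma_t$ has finite memory, and Theorem 5.1(i) applies. ∎

### Proof of Theorem 3.3

The idea is to find one perturbation of the Cauchy density that is a perturbation of scale about $J$ different centers. Put

$$k=2J,\qquad\tau_j=\frac{j-1/2}{J},\qquad\mu_j=-\cot(\pi\tau_j),\qquad s_j=\sin^k(\pi\tau_j)\in(0,1].$$

Let $X$ be standard Cauchy with density $g_X$, so that $P(X\le\mu_j)=\tau_j$. In the complex parametrization of the Cauchy family (McCullagh, 1996), the variable $\mu_j+w(X-\mu_j)$, $w>0$, has density

$$c_{j,w}(x)=\pi^{-1}\operatorname{Im}\{x-\mu_j-w(\mathrm i-\mu_j)\}^{-1}.$$

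Since $\mathrm i-\mu_j=e^{\mathrm i\pi\tau_j}/\sin(\pi\tau_j)$, we have $(\mathrm i-\mu_j)^k=-1/s_j$. Therefore

$$s_j\,\frac{\partial^kc_{j,w}(x)}{\partial w^k}\Big|_{w=1}=-\frac{k!}{\pi}\operatorname{Im}(x-\mathrm i)^{-k-1}=:\bar h(x),\tag{A.15}$$

and $\bar h$ does not depend on $j$.

*The innovations.* Apply Lemma 4.1 to $g_0(x)=g_X(\mu_j+x)$ with $\nu=k+2$. The $g_i$ are rational functions without real poles that vanish at infinity, so the boundedness conditions hold. The difference $g_\nu-g_0$ is a linear combination of the functions $x^lg_0^{(l)}$, $0\le l\le\nu$, with coefficients $O(1/\lambda)$. Each $|x^lg_0^{(l)}|$ is at most a constant multiple of $g_0$. Hence one large $\lambda$ gives $g_\nu>0$ for all $j$.

We obtain innovations $\eta^{(j)}$ such that $X$ has the law of $\mu_j+V\eta^{(j)}$, where $V=V_1\cdots V_\nu$. They satisfy $P(\eta^{(j)}\le0)=\tau_j$ and $E|\eta^{(j)}|^{\alpha_0}<\infty$.

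*The volatility laws.* The density $\bar q$ of $V$ is proportional to $v^{\lambda-1}u_\nu(-\log_2v)$, where $u_\nu$ is the density of a sum of $\nu$ independent uniform variables on $[0,1]$. Thus $\bar q$ is $C^k$, piecewise smooth, and positive inside its support $I=[2^{-\nu},1]$. It vanishes to exact order $k+1$ at both ends of $I$.

Put $\bar r=(v^k\bar q)^{(k)}$. This function has bounded variation and integral zero. Since $k$ is even, it is positive just inside both ends of $I$. Hence $\bar q+2\beta\bar r\ge0$ for some $\beta>0$. Define

$$r_j=\beta s_j\bar r,\qquad q_j=\bar q+r_j.$$

Then $|r_j|\le q_j$, $\int q_j=1$ and $\int r_j=0$. Let $G_j$ and $H_j$ be the measures of Section 4.2 formed from $q_j$, $r_j$ and $\eta^{(j)}$.

For $\varphi\in C_c^\infty(\mathbb R)$, the function $\Phi(v)=E\varphi(\mu_j+v\eta^{(j)})$ is smooth on $(0,\infty)$. Integration by parts and (A.15) give

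$$\int r_j\Phi=\beta s_j\int\bar q(v)v^k\Phi^{(k)}(v)\,dv=\beta s_j\frac{\partial^k}{\partial w^k}E\Phi(wV)\Big|_{w=1}=\beta\int\varphi\bar h.$$

So, after translation by $\mu_j$, the measures $H_j$ and $G_j$ become measures $\bar H$ and $\bar G$ with densities $\beta\bar h$ and $g_X+\beta\bar h$. Neither depends on $j$. Since $\bar h(x)=O(|x|^{-k-1})$, the law $\bar G$ has tail index one.

*The dependence.* Fix $c>1+2\max_j|\mu_j|$, and let

$$\bar B=\beta'\big\{\bar G(\,\cdot\mid[0,1])-\bar G(\,\cdot\mid[c,c+1])\big\},$$

where $\beta'>0$ is so small that $|\bar B|\le\bar G/128$. Let $B_j$ be the translate of $\bar B$ by $-\mu_j$. Apply Theorem 4.1 to $(\eta^{(j)},q_j,r_j,B_j)$ with the sequence $\min(d_m,2^{-m})$. With intercept $\mu_j$, this gives a model in $\mathcal M(d)$ with $\tau_0=\tau_j$.

By (4.1), the law of the process $X_t=\mu_j+\varepsilon_t$ is determined by $(\bar G,\bar H,\bar B)$. It is therefore the same for all $j$.

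Finally, $(\varepsilon_1,\varepsilon_2)$ has law $G_j\otimes G_j+B_j\otimes H_j$, so

$$\operatorname{Cov}(\log|\varepsilon_1|,\log|\varepsilon_2|)=\int\log|x|\,B_j(dx)\int\log|x|\,H_j(dx).$$

The first factor is negative by the choice of $c$. Since $\int r_j=0$, the second equals $\int r_j(v)\log v\,dv$. Integration by parts shows that this is $-\beta s_j(k-1)!<0$. ∎

### Proof of Theorem 6.1

(i) By Theorem 3.2, standard Gaussian white noise is generated by models in $\mathcal M(d)$ with every $\tau_0\in(0,1)$, and hence with every $\mu_0\in\mathbb R$. Under this single law,

$$E|\hat\tau_n-\tau|+E|\hat\tau_n-(1-\tau)|\ge1-2\tau.$$

Letting $\tau\to0$ proves the first bound. Letting $\mu_0\to\infty$ proves the second.

(ii) Let $G_X$ be standard normal, let $\tau\in\{\tau_*,1-\tau_*\}$, and put $\mu=G_X^{-1}(\tau)$, so that $\mu^2<12$. With $\lambda=4$, (A.14) becomes

$$g_1(x)=\tfrac14(3+\mu x+x^2)g_0(x)>0.$$

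Lemma 4.1 gives an innovation $\eta$ such that $\mu+V\eta$ is standard normal for $V\sim Q=Q_4$. Here $\operatorname{Var}(V)=7/10-(62/75)^2>0.016$.

Take $\omega$ from Lemma A.1 with $r=0$. For $N\ge3$, define

$$\sigma_t=Q^{-1}(\langle N\omega(\eta_{t-1})\rangle),\qquad y_t=\mu+\eta_t\sigma_t .$$

By Lemma A.1, the law of $\big(V\eta,\,Q^{-1}(\langle N\omega(\eta)\rangle)\big)$ dominates $(1-1/N)\,G\otimes Q$. In particular, the law of $\sigma_t$ dominates $(1-1/N)Q$. Thus $\operatorname{Var}(\sigma_t)\ge(1-1/N)\operatorname{Var}(V)>0.01$, and the model lies in $\mathcal M_1$.

Iterating the same inequality shows that the law of $(y_1,\ldots,y_n)$ dominates $(1-1/N)^{n+1}G_X^{\otimes n}$, for either value of $\tau$. One of the events $\{\hat\tau_n\ge1/2\}$ and $\{\hat\tau_n\le1/2\}$ has probability at least $1/2$ under $G_X^{\otimes n}$. Choose $\tau=\tau_*$ in the first case and $\tau=1-\tau_*$ in the second, and let $N\to\infty$. ∎
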